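# On the concentration of the observed information in the Cox model, and the sign consistency of the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cox model for independent individuals with at most one event each. For bounded predictable covariates, we prove that the observed information satisfies a matrix Bernstein inequality around its finite-sample mean, with a universal constant. The individuals need not be identically distributed, and no condition is placed on the regularity of the covariate paths, the size of the coefficients or the size of the risk sets. In fixed dimension this yields a Lindeberg–Feller theorem for the score, in which the classical assumption that the information stabilizes becomes a conclusion. In high dimensions, under norm and growth conditions and for small penalties, we show that the Lasso recovers the signs with asymptotically the same probability as in a Gaussian linear model. The Gram matrix of that model is the finite-sample information. We determine when the population information can replace it. In general it cannot: with one coefficient of order $\ln n$, population incoherence is neither necessary nor sufficient for sign consistency at vanishing penalties.

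*AMS subject classifications:* 62N02, 60E15

*Keywords:* Asymptotic stability; Cox model; Lasso; Matrix Bernstein inequality; Mutual incoherence; Time-dependent covariates

## 1. Introduction

Almost all theory for the Cox model [10] relies on the observed information being close to a deterministic matrix. This is what makes the score asymptotically normal. It is also what allows conditions for the Lasso [18] to be stated in terms of the model rather than the data. For independent observations in linear regression, the corresponding fact is the matrix Bernstein inequality [19]. The Cox information is harder to handle, because each individual appears in many risk sets and these sets depend on the outcomes.

Andersen and Gill [2] assumed that the risk set averages converge uniformly, a condition known as asymptotic stability, and verified it for iid data under regularity conditions. Arjas and Haara [3] and Hjort and Pollard [11] weakened these conditions considerably, but kept convergence of the information as a hypothesis. For time-fixed covariates, Bailey [5] obtained asymptotic normality with the expected partial likelihood information as normalization, by approximating the score with an independent sum.

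In high dimensions, Bradic et al. [7] assumed a uniform version of stability. Huang et al. [12] proved one-sided bounds in terms of a truncated population matrix, with constants depending on the baseline hazard and the probability of remaining at risk. Yu et al. [21] obtained two-sided results for Lipschitz covariate paths, with constants exponential in the $\ell_1$-norm of the true coefficient $\beta^0$. Such exponential factors persist in recent work [16].

Lv et al. [15] sought a complete characterization of the sign consistency of the Lasso with time-dependent covariates, and identified concentration of the information as the key step. They considered iid data with $s$ active covariates and paths of bounded variation, and required $n\gg s^4\ln p$. Their criterion is the mutual incoherence condition [20,22] for the population information $\Sigma$. The factor $e^{K\|\beta^0\|_1}$, where $K$ bounds the covariates, appears in their Lemma 4 and is then treated as a constant.

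We show that these regularity conditions are not needed for concentration. They serve only to make the mean $\Sigma_n$ of the normalized observed information close to $\Sigma$. For independent individuals with at most one event each, we prove the following.

1. With bounded covariates, the observed information obeys the same matrix Bernstein inequality as a sum of independent terms, up to a universal constant (Theorem 1). This is the main result.
2. In fixed dimension, Lindeberg's condition alone implies stability of the information and normality of the score. It is also necessary when the score residuals are uniformly negligible. With bounded covariates, the maximum partial likelihood estimator is asymptotically normal whenever $\lambda_{\min}(n\Sigma_n)\to\infty$ (Theorem 2).
3. With bounded covariates, norm bounds on $\Sigma_n$, $n\gtrsim s^2\ln p$ and penalties $\sqrt{\ln p/n}\lesssim\lambda\lesssim 1/s$, the incoherence of $\Sigma_n$ governs sign recovery (Theorem 3). Under stronger growth conditions and a nondegeneracy condition, we find the recovery probability itself up to $o(1)$ (Theorem 4).
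4. For iid data with bounded covariates, a single scalar controls $\Sigma-\Sigma_n$ (Theorem 5). The two matrices can give opposite verdicts on sign consistency (Section 4).

The proof of Theorem 1 starts from the observation that the compensator of the information is self-bounding, in the sense of Boucheron et al. [6], for the semidefinite order. The matrix Efron–Stein inequalities of [17] require control of the effect of replacing an individual. Here we control only the effect of deleting one, and that effect is unbounded. We deal with the first difficulty by adapting the interpolation of Ivanisvili et al. [13], and with the second by exchanging compensators for counting processes.

Section 2 describes the model and Section 3 states the results. Section 4 gives an example, Section 5 proves the theorems, and Section 6 concludes. Auxiliary lemmas are proved in the Appendices.

We write $a^{\otimes2}=aa^\top$, $[n]=\{1,\dots,n\}$, and $\preceq$ for the semidefinite order. For a matrix $A$, $\|A\|_2$ is the spectral norm, $\|A\|_\infty$ the largest absolute row sum, and $\|A\|_{\max}$ the largest absolute entry. For random $A$ we put $\|A\|_{(q)}=(\mathrm E\|A\|_2^q)^{1/q}$. Inequalities between vectors are coordinatewise, and $0/0=0$. Positive constants $C,c$ may change from line to line.

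## 2. The Cox model and the Lasso

Individual $i\in[n]$ has a counting process $N_i$ on $[0,\tau]$, where $\tau\le\infty$. It also has a predictable at-risk indicator $Y_i$ and a predictable covariate process $Z_i$ in $\mathbb R^p$. The compensator $\Lambda_i$ of $N_i$ is given by
$$d\Lambda_i=r_i\,d\Lambda_0,\qquad r_i(t)=Y_i(t)\exp\{Z_i(t)^\top\beta^0\},$$
where $d\Lambda_0$ is a deterministic $\sigma$-finite measure without atoms. Put $M_i=N_i-\Lambda_i$, $\bar N=\sum_iN_i$ and $\bar\Lambda=\sum_i\Lambda_i$. Time integrals are over $[0,\tau]$.

The normalized negative log partial likelihood is
$$\ell(\beta)=-\frac1n\sum_i\int\Big\{Z_i^\top\beta-\ln\sum_kY_ke^{Z_k^\top\beta}\Big\}dN_i .$$
A Lasso solution $\hat\beta(\lambda)$ is any minimizer of $\ell(\beta)+\lambda\|\beta\|_1$.

### 2.1. Observed, finite-sample and population information

Let $w_i=r_i/\sum_kr_k$. For predictable processes $X_1,\dots,X_n$ in $\mathbb R^d$, put $\bar X=\sum_iw_iX_i$ and
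$$V^X=\sum_iw_i(X_i-\bar X)^{\otimes2}=\frac12\sum_{i,k}w_iw_k(X_i-X_k)^{\otimes2}.\tag{1}$$
Define
$$H^X=\int V^Xd\bar N,\qquad F^X=\int V^Xd\bar\Lambda,\qquad J^X=\mathrm EH^X=\mathrm EF^X .$$
The gradient and Hessian of $\ell$ at $\beta^0$ are
$$\dot\ell(\beta^0)=-\frac1n\sum_i\int(Z_i-\bar Z)\,dM_i,\qquad \ddot\ell(\beta^0)=\frac{H^Z}{n}.$$
We call $\Sigma_n=J^Z/n$ the *finite-sample information*.

For iid individuals, let $\rho_i(t)=r_i(t)/\mathrm Er_1(t)$ and $d\nu=\mathrm E(r_1)\,d\Lambda_0=d\,\mathrm EN_1$. The *population information* used in [2,15,21] can be written as
$$\Sigma=\frac12\int\mathrm E\{\rho_1\rho_2(Z_1-Z_2)^{\otimes2}\}\,d\nu.\tag{2}$$

## 3. Concentration inequality and statistical theory

### 3.1. A matrix Bernstein inequality

**Assumption 1.** The individuals have independent filtrations, each individual follows the model of Section 2 in its own filtration, and $N_i(\tau)\le1$.

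**Assumption 2.** $\|Z_i(t)-Z_k(t)\|_\infty\le K$ whenever $Y_i(t)=Y_k(t)=1$.

Under Assumption 1 the compensators are unchanged in the joint filtration, and almost surely no two events coincide. The assumption allows different laws for different individuals, internal covariates, delayed entry and intermittent observation. It also covers stratified models with strata of any size, since strata can be placed on disjoint time intervals.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $X_i$ be an $\mathbb R^d$-valued process, predictable in the filtration of individual $i$. Assume that $\|X_i(t)-X_k(t)\|_2^2\le L$ whenever $Y_i(t)=Y_k(t)=1$, and put $v=\|J^X\|_2$. There is a universal constant $C$ such that, for all $q\ge\ln(3d)$,*
$$\|H^X-J^X\|_{(q)}+\|F^X-J^X\|_{(q)}\le C\big(\sqrt{Lvq}+Lq\big).$$
*Consequently, for $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|H^X-J^X\|_2\le eC\big\{\sqrt{Lv\ln(3d/\delta)}+L\ln(3d/\delta)\big\}.$$

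The theorem contains the Bernstein inequality for sample covariance matrices. To see this, take $\beta^0=0$ and put pairs of individuals at risk on disjoint intervals of infinite baseline mass, each individual leaving at its event. Then $H^X$ is an arbitrary sum of independent bounded semidefinite matrices of rank one.

Independence cannot simply be dropped. If all the $Y_i$ are multiplied by one common fair coin toss, then $H^X=0$ with probability at least $1/2$.

Under Assumption 2, we may apply Theorem 1 to each pair of coordinates, with $L=2K^2$ and $v\le nL$. A union bound gives, with probability at least $1-\delta$,
$$\|\ddot\ell(\beta^0)-\Sigma_n\|_{\max}\le CK^2\sqrt{\ln(3p/\delta)/n}.\tag{3}$$
The linear term can be omitted because the left side never exceeds $2K^2$.

For a block of $s$ coordinates on which $\Sigma_n$ has bounded norm, the spectral error is of order $\sqrt{s\ln(3s)/n}$ once $n\ge s\ln(3s)$. Lemma 7 of [15], which is centered at $\Sigma$, has order $s^2\sqrt{\ln(3s)/n}$.

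### 3.2. Asymptotic normality without a stability condition

Here $p$ is fixed, while the model may otherwise change arbitrarily with $n$. Suppose that $J_n=n\Sigma_n$ is finite and invertible. Put
$$x_i=J_n^{-1/2}(Z_i-\bar Z),\qquad U_n=\sum_i\int x_i\,dN_i,\qquad \mathcal L_n(\zeta)=\mathrm E\sum_i\int\|x_i\|_2^2\,1\{\|x_i\|_2>\zeta\}\,dN_i .$$
Thus $U_n$ is the standardized score. *Lindeberg's condition* is that $\mathcal L_n(\zeta)\to0$ for every $\zeta>0$.

**Theorem 2.** *Suppose that Assumption 1 holds, $p$ is fixed, and $J_n$ is finite and invertible.*

(a) *Lindeberg's condition implies $\mathrm E\|J_n^{-1/2}H^ZJ_n^{-1/2}-I\|_2\to0$.*

(b) *Lindeberg's condition holds if and only if $U_n\Rightarrow\mathcal N(0,I)$ and $\max_i\|\int x_i\,dN_i\|_2\to0$ in probability.*

(c) *Let $m_n$ be the maximum of $\|x_k(t)\|_2$ over event times $t$ and individuals $k$ at risk at $t$. If Lindeberg's condition holds and $m_n=O_p(1)$, then a minimizer $\tilde\beta$ of $\ell$ exists with probability tending to one, and $J_n^{1/2}(\tilde\beta-\beta^0)\Rightarrow\mathcal N(0,I)$.*

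*The hypotheses of (c) hold under Assumption 2 whenever $\lambda_{\min}(J_n)/K^2\to\infty$.*

For general martingales, the central limit theorem needs stability of the predictable variation in addition to Lindeberg's condition. For the Cox score, Lindeberg's condition implies that stability. As a special case, under Assumption 1 the standardized two-sample log-rank statistic is asymptotically standard normal under the null hypothesis as soon as the variance of its numerator diverges. This holds for any pattern of entry and censoring.

### 3.3. Sufficient and necessary conditions for sign consistency

Let $S$ be the support of $\beta^0$, with $1\le s=|S|<p$, and let $\sigma=\operatorname{sign}(\beta^0_S)$. Put
$$\Gamma=(\Sigma_n)_{SS},\qquad b_j=\Gamma^{-1}(\Sigma_n)_{Sj}\quad(j\notin S),\qquad\eta_n=\max_{j\notin S}|b_j^\top\sigma| .$$

**Assumption 3.** $\Gamma$ is invertible, $\|\Gamma^{-1}\|_\infty\le B$, and $\max_{j\notin S}\|b_j\|_1\le B$.

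Theorem 2 of [15] assumes the population versions of both bounds, the second with a constant smaller than one.

**Theorem 3.** *Suppose that Assumptions 1–3 hold. There are $C_1,c_1>0$, depending only on $K$ and $B$, with the following property. Let $\gamma,\delta\in(0,1)$, and put*
$$\lambda_*=\sqrt{\ln(3p/\delta)/n},\qquad\mathcal I=[C_1\lambda_*/\gamma,\ c_1\gamma/s].$$
*With probability at least $1-\delta$, the following statements hold for all $\lambda\in\mathcal I$.*

(a) *If $\eta_n\le1-\gamma$ and $\min_{j\in S}|\beta_j^0|>2B\lambda$, then $\hat\beta(\lambda)$ is unique, has the signs of $\beta^0$, and satisfies $\|\hat\beta(\lambda)-\beta^0\|_\infty\le2B\lambda$.*

(b) *If $\eta_n\ge1+\gamma$, then no Lasso solution has the signs of $\beta^0$.*

The interval $\mathcal I$ is nonempty once $n\ge Cs^2\ln(3p/\delta)/\gamma^4$.

The next result also covers borderline incoherence, weak coefficients and arbitrarily small penalties. Let $\mathcal R_\lambda$ be the set of $z\in\mathbb R^p$ such that
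$$\sigma_j\{\Gamma^{-1}(z_S+\lambda\sigma)\}_j<|\beta^0_j|\quad(j\in S),\qquad|z_j-b_j^\top(z_S+\lambda\sigma)|<\lambda\quad(j\notin S).\tag{4}$$
Put $\pi_n(\lambda)=\Pr\{\mathcal N(0,\Sigma_n/n)\in\mathcal R_\lambda\}$. This is the probability that the primal–dual witness of [20] succeeds for the linear Lasso with loss $\|y-\mathbf X\beta\|_2^2/(2n)$, where $\mathbf X=(n\Sigma_n)^{1/2}$ and $y\sim\mathcal N(\mathbf X\beta^0,I)$.

**Theorem 4.** *Suppose that Assumptions 1–3 hold with fixed $K$ and $B$, and that $(\Sigma_n)_{jj}-b_j^\top\Gamma b_j\ge1/B$ for all $j\notin S$. Put $q=\ln(np)$, and assume that*
$$q^{20}=o(n),\qquad\bar\lambda_n\ge\sqrt{q/n},\qquad s\bar\lambda_n^2\sqrt{nq}\to0 .$$
*Then, for any choice of Lasso solution,*
$$\sup_{0<\lambda\le\bar\lambda_n}\big|\Pr\{\operatorname{sign}\hat\beta(\lambda)=\operatorname{sign}\beta^0\}-\pi_n(\lambda)\big|\to0 .$$

If $s^2q^3=o(n)$, one can take $\bar\lambda_n\gg\sqrt{q/n}$. We have not optimized the exponent 20.

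In this range of penalties, the Lasso is sign consistent if and only if $\pi_n(\lambda)\to1$. By Gaussian symmetry, $\pi_n(\lambda)\le1/2$ if $\eta_n\ge1$, or if $|\beta_j^0|\le\lambda\sigma_j(\Gamma^{-1}\sigma)_j$ for some $j\in S$. These are the two necessary conditions proposed in [15], with $\Sigma_n$ in place of $\Sigma$.

### 3.4. When the population information can be used

For iid individuals and $n\ge2$, define
$$\Delta_n=\mathrm E\int\frac{\rho_1}{\rho_1+n-1}\,dN_1 .$$
This compares the hazard of an individual at its event time with the expected total hazard of the other individuals. We call the data *right-censored* if each individual is at risk from time zero up to its event or censoring time, and not afterwards.

**Theorem 5.** *Suppose that the individuals are iid, $n\ge2$, and Assumptions 1 and 2 hold.*

(a) *We have $\Sigma_n\preceq\Sigma$ and $\|\Sigma-\Sigma_n\|_{\max}\le K^2\Delta_n$. If some inactive covariate is time-fixed, has variance one and is independent of the individual's process $r_i$, then also $\|\Sigma-\Sigma_n\|_{\max}\ge\Delta_n$.*

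(b) *Suppose that the data are right-censored and $|Z_i^\top\beta^0|\le R$. Then $\Delta_n\le e^{2R}(1+\ln n)/n$. Suppose further that $[0,\tau]$ splits into $m$ deterministic intervals, on the closure of each of which every path $Z_i^\top\beta^0$ oscillates by at most one. Then*
$$\Delta_n\le2e^2\{2R+m+\ln(n+1)\}/n .$$

(c) *If $\Delta_n\le B/\sqrt n$, then Theorem 3 remains true when $\Gamma$, $b_j$ and $\eta_n$ are computed from $\Sigma$, both there and in Assumption 3.*

Consider right-censored data with uniformly bounded covariates that are time-fixed, or uniformly Lipschitz on a fixed finite interval. By (b) and (c), the population criterion is then valid up to $\|\beta^0\|_1=O(\sqrt n)$. The next section shows that for paths of bounded variation it can already fail when $\|\beta^0\|_1\sim2\ln n$.

## 4. An example

Take $p=2$, $\tau=2$, $\Lambda_0(t)=t$ and no censoring before $\tau$. Let $k=\lfloor\sqrt n\rfloor\ge2$ and $\beta^0=(4\ln k,0)^\top$.

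Divide the first period $(0,1]$ into $k$ equal left-open intervals, and the second period $(1,2]$ into $k^4$ such intervals. Each individual independently draws one interval from each period uniformly, and a symmetric sign $\epsilon$. Let $E_1(t)$ and $E_2(t)$ be the indicators of the two drawn intervals, during which we call the individual exposed. The two covariates are
$$E_1/4+E_2\qquad\text{and}\qquad\alpha_1E_1/4+\alpha_2E_2+\epsilon,$$
where $\alpha_1,\alpha_2$ are bounded numbers chosen below.

The relative risk is $k$ during the first exposure, $k^4$ during the second, and one otherwise. Every cumulative hazard is therefore at most 4, and each individual survives to $\tau$ with conditional probability at least $e^{-4}$. The covariates are bounded and have uniformly bounded variation.

At every time, the exposed and the unexposed each contribute between $e^{-4}/2$ and $1$ to $\mathrm Er_1(t)$. Hence the contributions $a_1,a_2$ of the two periods to $\Sigma_{11}$ lie in $[c,1]$. They do not depend on $\alpha_1,\alpha_2$, and
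$$\Sigma_{11}=a_1+a_2,\qquad\Sigma_{21}=\alpha_1a_1+\alpha_2a_2 .$$
The same identities hold for $\Sigma_n$, with contributions $a_{1n},a_{2n}$.

In the first period $\rho_1\le e^4k$. The proof of Theorem 5(a), restricted to that period, gives $a_1-a_{1n}=O(k/n)$. It also shows that $\epsilon$ contributes at least $e^{-4}-o(1)$ to the residual variance in Theorem 4.

In the second period, the $(1,1)$ entry of $V^Z\sum_ir_i$ vanishes unless someone is exposed. It is always at most the total risk of the unexposed, which is at most $n$. Thus $a_{2n}\le n/k^4\to0$.

It follows that Assumption 3 holds for large $n$, and that
$$\eta_n=|\alpha_1|+o(1),\qquad\text{whereas}\qquad\frac{|\Sigma_{21}|}{\Sigma_{11}}=\frac{|\alpha_1a_1+\alpha_2a_2|}{a_1+a_2}.$$

*Population incoherence is not sufficient.* Take $\alpha_1=2$ and $\alpha_2=-2a_1/a_2$, so that $\Sigma_{21}=0$ but $\eta_n\to2$. By Theorem 3(b), the probability of sign recovery tends to zero for $n^{-1/3}\le\lambda\le c$. By Theorem 4, it is at most $1/2+o(1)$ for $\lambda\le n^{-1/3}$.

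*Population incoherence is not necessary.* Take $\alpha_1=0$ and $\alpha_2=2(a_1+a_2)/a_2$, so that $\Sigma_{21}/\Sigma_{11}=2$ but $\eta_n\to0$. By Theorem 3(a), the Lasso with $\lambda=n^{-1/3}$ is sign consistent.

Both designs satisfy Assumptions 1–3 of [15] uniformly in $n$. Theorems 2 and 3(a) of that paper therefore need a further restriction when $\|\beta^0\|_1$ is allowed to grow.

## 5. Proofs of the main theorems

### 5.1. Proof of Theorem 1

By scaling we may take $L=1$. We drop the superscript $X$ and put $\varphi=\|F\|_{(q)}$. This is finite, because $\|F\|_2\le\bar\Lambda(\tau)$ and Lemma 1(a) of Appendix A, with $A_i=1$, bounds the moments of $\bar N(\tau)-\bar\Lambda(\tau)$.

For $T\subseteq[n]$, let $\bar X_T$ be the $r$-weighted mean of the $X_i$ over $T$. Define
$$Q_T=\sum_{i\in T}r_i(X_i-\bar X_T)^{\otimes2},\qquad F_T=\int Q_T\,d\Lambda_0,\qquad G_i=Y_i\sum_kw_k(X_i-X_k)^{\otimes2},$$
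and write $Q=Q_{[n]}$. Then $F=F_{[n]}$, and $F_T$ depends only on the individuals in $T$.

**Proposition 1** (Self-bounding property). *We have $0\preceq G_i\preceq I$ and $\sum_i\int G_i\,d\Lambda_i=2F$. For every $T\subseteq[n]$,*
$$0\preceq Q-Q_T\preceq\sum_{i\notin T}r_iG_i .$$

**Proof.** The first two claims follow from the hypothesis and (1). Since the weighted mean minimizes the weighted second moment,
$$Q_T\preceq\sum_{i\in T}r_i(X_i-\bar X)^{\otimes2}\preceq Q.$$
Next,
$$Q_T=\frac{\sum_{\{i,k\}\subseteq T}r_ir_k(X_i-X_k)^{\otimes2}}{\sum_{i\in T}r_i}\succeq\sum_{\{i,k\}\subseteq T}r_iw_k(X_i-X_k)^{\otimes2},$$
with equality for $T=[n]$. Hence $Q-Q_T$ is at most the corresponding sum over pairs not contained in $T$. Each such pair occurs in $\sum_{i\notin T}r_iG_i$. □

**Proposition 2** (Random multipliers). *Let $a_i$ be predictable processes with $0\preceq a_i\preceq G_i$. Let $\xi_1,\dots,\xi_n$ be iid Bernoulli variables with mean $u\le1/2$, independent of the individuals' histories. For $0<\theta\le1/2$,*
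$$\Big\|\sum_i(\xi_i-u)\int a_i\,d\Lambda_i\Big\|_{(q)}\le8(\theta u\varphi+q/\theta).$$

**Proof.** Put $P_i=\int a_i\,dN_i$. Since $N_i(\tau)\le1$, we have $0\preceq P_i\preceq I$. Moreover,
$$\sum_i\int a_i^2\,d\Lambda_i\preceq\sum_i\int a_i\,d\Lambda_i\preceq2F.$$
Lemma 1(a) with parameter $1/2$ therefore gives
$$\kappa:=\Big\|\sum_iP_i\Big\|_{(q)}\le3\varphi+4q.$$
By Lemma 1(b) and $P_i^2\preceq P_i$,
$$\Big\|\sum_i(\xi_i-u)P_i\Big\|_{(q)}\le\theta u\kappa+2q/\theta.\tag{5}$$
We have $(\xi_i-u)^2=(1-2u)(\xi_i-u)+u(1-u)$. Together with (5) at parameter $1/2$, this yields
$$\Big\|\sum_i(\xi_i-u)^2P_i\Big\|_{(q)}\le\tfrac32u\kappa+4q .$$

Now add $\xi$ to the filtration at time zero, which leaves the compensators unchanged. Apply the $dN$ form of Lemma 1(a) to $A_i=(\xi_i-u)a_i$. Since $\int a_i^2\,dN_i\preceq P_i$,
$$\Big\|\sum_i(\xi_i-u)\int a_i\,dM_i\Big\|_{(q)}\le\theta\big(\tfrac32u\kappa+4q\big)+2q/\theta.\tag{6}$$
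Finally, $\int a_i\,d\Lambda_i=P_i-\int a_i\,dM_i$. The bounds (5) and (6) add up to at most $\tfrac{15}2\theta u\varphi+9\theta q+4q/\theta$, which proves the claim. □

We now prove the theorem. Let $\omega=(\omega_1,\dots,\omega_n)$ be the individual histories, and let $\omega'$ be an independent copy. For $\xi\in\{0,1\}^n$, let $\omega^\xi$ have $i$th component $\omega_i'$ if $\xi_i=1$, and $\omega_i$ otherwise.

Write $\mathrm E_u$ for the average over iid Bernoulli$(u)$ variables $\xi_i$, with $\omega,\omega'$ held fixed. Set
$$\Psi(u)=\mathrm E_uF(\omega^\xi).$$
This is a polynomial in $u$, with $\Psi(0)=F(\omega)$ and $\Psi(1)=F(\omega')$. By Jensen's inequality and the symmetry between $\omega$ and $\omega'$,
$$\|F-J\|_{(q)}\le\|\Psi(0)-\Psi(1)\|_{(q)}\le2\|\Psi(0)-\Psi(1/2)\|_{(q)}.\tag{7}$$
Because the individuals are independent, $(\omega^\xi,\xi)$ has the same law as $(\omega,\xi)$. Fix $0<\varepsilon\le1/2$.

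*The interval $[\varepsilon^2,1/2]$.* Differentiating the Bernoulli weights gives
$$\Psi'(u)=\frac1{u(1-u)}\,\mathrm E_u\sum_i(\xi_i-u)\,(F-F_{[n]\setminus\{i\}})(\omega^\xi).$$
The subtracted terms contribute nothing, since $F_{[n]\setminus\{i\}}(\omega^\xi)$ does not depend on $\xi_i$.

By Proposition 1, $F-F_{[n]\setminus\{i\}}=\int a_i\,d\Lambda_i$, where $a_i=(Q-Q_{[n]\setminus\{i\}})/r_i$ is predictable and $0\preceq a_i\preceq G_i$. Apply Jensen's inequality, the equality in law, and Proposition 2 with $\theta=\varepsilon/(2\sqrt u)$. This gives
$$\|\Psi'(u)\|_{(q)}\le\frac{16}u(\theta u\varphi+q/\theta)=\frac{8\varepsilon\varphi+32q/\varepsilon}{\sqrt u}.$$
Integrating,
$$\|\Psi(\varepsilon^2)-\Psi(1/2)\|_{(q)}\le12\varepsilon\varphi+46q/\varepsilon.\tag{8}$$

*The interval $[0,\varepsilon^2]$.* Take $u=\varepsilon^2$ and $T=\{i:\xi_i=0\}$, so that $F_T(\omega)=F_T(\omega^\xi)$. Jensen's inequality, the equality in law and Proposition 1 give
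$$\|\Psi(0)-\Psi(\varepsilon^2)\|_{(q)}\le2\|F-F_T\|_{(q)}\le2\Big\|\sum_i\xi_i\int G_i\,d\Lambda_i\Big\|_{(q)} .$$
Write $\xi_i=u+(\xi_i-u)$, and use Proposition 2 with $a_i=G_i$ and $\theta=1/2$. Then
$$\|\Psi(0)-\Psi(\varepsilon^2)\|_{(q)}\le12\varepsilon^2\varphi+32q\le6\varepsilon\varphi+16q/\varepsilon.\tag{9}$$

By (7)–(9), $\|F-J\|_{(q)}\le36\varepsilon\varphi+124q/\varepsilon$. Since $\varphi\le v+\|F-J\|_{(q)}<\infty$, for $\varepsilon\le1/72$ we obtain
$$\|F-J\|_{(q)}\le72\varepsilon v+248q/\varepsilon .$$
The choice $\varepsilon=\min(1/72,\sqrt{q/v})$ proves the bound for $F$. It also shows that $\varphi\le C(v+q)$.

Next, $H-F=\sum_i\int V\,dM_i$ with $0\preceq V\preceq I$. Lemma 1(a) gives $\|H-F\|_{(q)}\le\theta\varphi+2q/\theta$. Taking $\theta=\min(1/2,\sqrt{q/v})$ proves the bound for $H$. The probability bound is Markov's inequality with $q=\ln(3d/\delta)$. □

### 5.2. Proof of Theorem 2

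(a) Fix a unit vector $a$ and put $y_i=a^\top J_n^{-1/2}Z_i$. Then $\mathrm EF^y=\mathrm EH^y=1$. We cannot truncate $y_i-\bar y$ and apply Theorem 1, because $\bar y$ depends on the other individuals. Instead we wrap $y_i$ around a small circle:
$$X_i=\varepsilon\big(\cos(y_i/\varepsilon),\ \sin(y_i/\varepsilon)\big)^\top .$$
With $D=y_i-y_k=a^\top(x_i-x_k)$, we have
$$0\le D^2-\|X_i-X_k\|_2^2\le\min\{D^2,\ D^4/(12\varepsilon^2)\}.$$
Put $\psi(x)=\|x\|_2^2\,1\{\|x\|_2>\zeta\}$. Treating $|D|\le2\zeta$ and $|D|>2\zeta$ separately, the right side is at most
$$\zeta^2D^2/\varepsilon^2+4\psi(x_i)+4\psi(x_k).$$
By (1), the variables $F^y-\operatorname{tr}F^X$ and $H^y-\operatorname{tr}H^X$ are nonnegative, with common mean at most $\zeta^2/\varepsilon^2+4\mathcal L_n(\zeta)$. Since $\zeta$ is arbitrary, this mean tends to zero for each fixed $\varepsilon$.

Theorem 1 applies to $X$ with $d=2$, $L=4\varepsilon^2$ and $v\le1$. Hence
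$$\limsup_n\,\big(\mathrm E|F^y-1|+\mathrm E|H^y-1|\big)\le C(\varepsilon+\varepsilon^2).$$
Letting $\varepsilon\to0$ and using polarization proves (a), and also the same statement for $F^Z$.

(b) The vector $U_n=\sum_i\int x_i\,dM_i$ is the terminal value of a square-integrable martingale with predictable variation $J_n^{-1/2}F^ZJ_n^{-1/2}$. Rebolledo's theorem [1, Theorem II.5.1] states that $U_n\Rightarrow\mathcal N(0,I)$ if this variation tends to $I$ in probability and, for each $\zeta>0$, the part due to jumps larger than $\zeta$ tends to zero in probability. Under Lindeberg's condition, the first requirement was just proved and the second follows from Markov's inequality. Moreover, the event $\mathcal A_n=\{\max_i\|\int x_i\,dN_i\|_2>\zeta\}$ has probability at most $\mathcal L_n(\zeta)/\zeta^2$.

Conversely, suppose that $U_n\Rightarrow\mathcal N(0,I)$ and $\Pr(\mathcal A_n)\to0$. Since $\mathrm E\|U_n\|_2^2=p$, the sequence $\|U_n\|_2^2$ is uniformly integrable. Given $\varepsilon>0$, write $U_n=U_n'+U_n''$, with $U_n'$ bounded uniformly in $n$ and $\mathrm E\|U_n''\|_2^2\le\varepsilon$.

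Let $T_n,T_n',T_n''$ be the sums of the squared jump norms of the martingales with these three terminal values. Then $T_n\le2T_n'+2T_n''$ and $\mathrm ET_n''\le\varepsilon$. By the Burkholder–Davis–Gundy inequality, $\mathrm E(T_n')^2$ is bounded. Therefore
$$\mathcal L_n(\zeta)\le\mathrm E(T_n1_{\mathcal A_n})\le2\{\mathrm E(T_n')^2\Pr(\mathcal A_n)\}^{1/2}+2\varepsilon=o(1)+2\varepsilon .$$

(c) For fixed $h\in\mathbb R^p$,
$$n\{\ell(\beta^0+J_n^{-1/2}h)-\ell(\beta^0)\}=-h^\top U_n+\int\ln\Big(\sum_kw_ke^{h^\top x_k}\Big)d\bar N.\tag{10}$$
On $\{m_n\le m\}$, Taylor's formula shows that at each event time the logarithm differs from $\frac12\sum_kw_k(h^\top x_k)^2$ by at most
$$C_{h,m}\sum_kw_k\|x_k\|_2^3\le C_{h,m}\sum_kw_k\{\zeta\|x_k\|_2^2+m\psi(x_k)\}.$$
The integral of the last expression against $d\bar N$ has mean $C_{h,m}\{\zeta p+m\mathcal L_n(\zeta)\}$. Together with (a), this shows that (10) equals $-h^\top U_n+\|h\|_2^2/2+o_p(1)$.

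A convex random function with such an expansion at each $h$, and with $U_n=O_p(1)$, has its minimizer at $U_n+o_p(1)$ [11, Basic Corollary]. This proves (c).

Finally, under Assumption 2, every individual at risk satisfies $\|x_i\|_2^2\le pK^2/\lambda_{\min}(J_n)$. This gives the last assertion. □

### 5.3. Proofs of Theorems 3 and 4

Constants in this subsection depend only on $K$ and $B$. Write $\hat\Sigma=\ddot\ell(\beta^0)$ and define
$$\mathcal E=\big\{\|\dot\ell(\beta^0)\|_\infty\le C\lambda_*,\ \ \|\hat\Sigma-\Sigma_n\|_{\max}\le C\lambda_*\big\}.$$
Then $\Pr(\mathcal E)\ge1-\delta$ for suitable $C$. The second bound is (3). For the first, apply the $dN$ form of Lemma 1(a) to $A_i=Y_i(Z_{ij}-\bar Z_j)/K$, for which $\sum_i\int A_i^2\,dN_i\le n$. Then use Markov's inequality and a union bound over $j$.

The next proposition is a form of the primal–dual witness argument [15,20]. Its treatment of the remainder follows [12,14].

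**Proposition 3.** *On $\mathcal E$, for every $\lambda>0$ with $s(\lambda+\lambda_*)\le c$, there is a vector $z_\lambda$ such that*
$$\|z_\lambda-\dot\ell(\beta^0)\|_\infty\le Cs(\lambda+\lambda_*)^2$$
*and the following statements hold.*

(i) *If $z_\lambda\in\mathcal R_\lambda$, then the Lasso solution is unique, has the signs of $\beta^0$, and satisfies $\hat\beta_S-\beta_S^0=-\Gamma^{-1}(z_{\lambda,S}+\lambda\sigma)$.*

(ii) *If some Lasso solution has the signs of $\beta^0$, then $z_\lambda$ satisfies (4) with weak inequalities.*

**Proof.** Put $\mu=\lambda+\lambda_*$. We have $\Gamma\succeq I/B$ and $\|\hat\Sigma_{SS}-\Gamma\|_2\le Cs\lambda_*$. Hence $\hat\Sigma_{SS}\succeq I/(2B)$ if $c$ is small.

If $K\|h\|_1\le1$, moving from $\beta^0$ to $\beta^0+h$ changes each risk set weight by a factor in $[e^{-1},e]$. Thus
$$e^{-1}\hat\Sigma\preceq\ddot\ell(\beta^0+h)\preceq e\hat\Sigma.$$
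The third derivative of $\ell$ in the directions $(e_j,h,h)$ is an integrated third central moment, so it is bounded in absolute value by $Kh^\top\ddot\ell\,h$. It follows that
$$\|\dot\ell(\beta^0+h)-\dot\ell(\beta^0)-\hat\Sigma h\|_\infty\le eK\,h^\top\hat\Sigma h.\tag{11}$$

For $h$ supported on $S$, define the convex function
$$f(h)=\ell(\beta^0+h)-\ell(\beta^0)+\lambda\sigma^\top h_S.$$
When $K\|h\|_1\le1$,
$$f(h)\ge\frac{h^\top\hat\Sigma h}{2e}-C\mu\|h\|_1,\qquad\|h\|_1^2\le2Bs\,h^\top\hat\Sigma h .$$
For small $c$, the function $f$ is therefore positive where $K\|h\|_1=1$. It is strictly convex inside this ball, so it has a unique minimizer $\tilde h$, which lies in the ball. From $f(\tilde h)\le0$ we get
$$\|\tilde h\|_1\le Cs\mu,\qquad \tilde h^\top\hat\Sigma\tilde h\le Cs\mu^2.$$

Put $\check\beta=\beta^0+\tilde h$ and $z_\lambda=\dot\ell(\check\beta)-\Sigma_n\tilde h$. The bound on $z_\lambda$ follows from (11) and the definition of $\mathcal E$. The stationarity condition $\dot\ell(\check\beta)_S=-\lambda\sigma$ gives
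$$\tilde h_S=-\Gamma^{-1}(z_{\lambda,S}+\lambda\sigma),\qquad\dot\ell(\check\beta)_j=z_{\lambda,j}-b_j^\top(z_{\lambda,S}+\lambda\sigma)\quad(j\notin S).$$

Hence $z_\lambda\in\mathcal R_\lambda$ means that $\check\beta$ has the correct signs and satisfies the Karush–Kuhn–Tucker conditions, strictly off $S$. In that case convexity shows that every Lasso solution $\beta$ has $\lambda\|\beta\|_1+\dot\ell(\check\beta)^\top\beta=0$. Such a $\beta$ is supported on $S$ and has $\|\beta\|_1=\sigma^\top\beta_S$. Then $\beta-\beta^0$ minimizes $f$, so $\beta=\check\beta$. This proves (i).

A solution with the correct signs gives a stationary point of $f$, and so equals $\check\beta$. Its optimality conditions give (ii). □

**Proof of Theorem 3.** Choose $C_1$ large and $c_1$ small. On $\mathcal E$, every $\lambda\in\mathcal I$ then satisfies $\|z_\lambda\|_\infty\le\gamma\lambda/\{2(1+B)\}$. Consequently,
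$$\max_{j\notin S}|z_{\lambda,j}-b_j^\top z_{\lambda,S}|\le\gamma\lambda/2,\qquad\|\Gamma^{-1}(z_{\lambda,S}+\lambda\sigma)\|_\infty\le2B\lambda .$$
In case (a), all the inequalities in (4) hold. In case (b), the index attaining $\eta_n$ violates the weak form of (4). Proposition 3 gives both conclusions. □

**Proof of Theorem 4.** Take $\delta=3/n$, so that $\lambda_*=\sqrt{q/n}\le\bar\lambda_n$. The hypotheses imply $s\bar\lambda_n\to0$, so Proposition 3 applies to all $\lambda\le\bar\lambda_n$ for large $n$.

Write $\mathcal R_\lambda=\{z:\sqrt nAz<y_\lambda\}$, where $A$ does not depend on $\lambda$. The matrix $A$ has at most $2p$ rows $a^\top$, each with $\|a\|_1\le1+B$. For a row indexed by $j\in S$,
$$a^\top\Sigma_na=(\Gamma^{-1})_{jj}\ge1/\Gamma_{jj}\ge K^{-2}.$$
For the other rows, $a^\top\Sigma_na\ge1/B$ by hypothesis.

Put $W=\sqrt nA\dot\ell(\beta^0)$ and $t_n=Cs\bar\lambda_n^2\sqrt n$. By Proposition 3, the recovery probability lies between
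$$\Pr(W\le y_\lambda-t_n)-3/n\qquad\text{and}\qquad\Pr(W\le y_\lambda+t_n)+3/n .$$
Since $t_n\sqrt q\to0$, Lemma 2 and inequality (15) of Appendix B show that both bounds equal $\pi_n(\lambda)+o(1)$, uniformly in $\lambda$. □

### 5.4. Proof of Theorem 5

(a) Let $\mathbf e(t)=\mathrm E(\rho_1Z_1)$. Then
$$\sum_ir_i(Z_i-\bar Z)^{\otimes2}\preceq\sum_ir_i(Z_i-\mathbf e)^{\otimes2}.$$
Integrating and taking expectations gives $\Sigma_n\preceq\Sigma$. By (1) and exchangeability,
$$\Sigma_n=\frac12\int\mathrm E\Big\{\frac{(n-1)\rho_1\rho_2}{\rho_1+\dots+\rho_n}(Z_1-Z_2)^{\otimes2}\Big\}d\nu.\tag{12}$$
Condition on individuals 1 and 2. Since $\mathrm E\rho_k=1$, Jensen's inequality bounds the conditional mean of $(n-1)/\sum_k\rho_k$ from below by
$$\frac{n-1}{\rho_1+\rho_2+n-1}\ge1-\frac{\rho_1}{\rho_1+n-1}-\frac{\rho_2}{\rho_2+n-1}.$$
Comparing (2) with (12), each diagonal entry of $\Sigma-\Sigma_n$ is at most $K^2\Delta_n$. Since this matrix is semidefinite, the same bound holds for the absolute value of every entry.

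If $j$ is a covariate of the stated kind, then (2), (12) and Jensen's inequality give
$$(\Sigma-\Sigma_n)_{jj}=\int\mathrm E(\rho_1w_1)\,d\nu=\frac1n\mathrm E\sum_i\int w_i\,dN_i\ge\Delta_n.\tag{13}$$

(b) The last inequality in (13) holds whether or not such a covariate exists. It therefore suffices to bound $\sum_i\int w_i\,dN_i$. We have $w_i\le e^{2R}/\sum_kY_k$, and the risk sets at different event times have different sizes. This gives the first bound.

For the second, let $\tilde r_i$ be $r_i$ with the linear predictor frozen at the left endpoint of the current interval. Put
$$\Phi=\ln\Big(e^{-R}+\sum_k\tilde r_k\Big).$$
This process stays in $[-R,R+\ln(n+1)]$. It increases only at the endpoints of the intervals, by at most one each time. Its total decrease is therefore at most $2R+m+\ln(n+1)$.

When individual $i$ has an event and leaves the risk set, $\Phi$ decreases by at least
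$$\frac{\tilde r_i}{e^{-R}+\sum_k\tilde r_k}\ge\frac{\tilde r_i}{2\sum_k\tilde r_k}\ge\frac{w_i}{2e^2}.$$
Summing over the events proves the second bound.

(c) By (a), $\|\Sigma-\Sigma_n\|_{\max}\le K^2B\lambda_*$. After enlarging its constant, the event $\mathcal E$ with $\Sigma$ in place of $\Sigma_n$ still has probability at least $1-\delta$. The proofs of Proposition 3 and Theorem 3 then apply unchanged. □

## 6. Concluding remarks

For independent individuals with bounded covariates and at most one event each, the observed Cox information concentrates like a sum of independent matrices. Conditions on the paths, the relative risks and the risk sets matter only for the deterministic difference $\Sigma-\Sigma_n$. Working with $\Sigma_n$ therefore removes these conditions from the classical normal theory and from the theory of sign recovery.

The proof of Theorem 1 also covers individuals with at most $m$ events, with $mL$ in place of $L$. After scaling so that $mL=1$, the matrices $P_i$ in Proposition 2 are again bounded by $I$.

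Some limits should be noted. Assumption 1 excludes censoring that depends on other individuals' outcomes, such as stopping the study at a fixed number of events. Theorems 3 and 4 do not address penalties of larger order than $1/s$, where our quadratic approximation to $\ell$ is no longer guaranteed. We also do not claim that the growth conditions in these two theorems are optimal.

## Appendix A. Matrix martingale inequalities

The following lemma is a variant of known inequalities; see [4,19]. We include a proof because we need the form involving $dN_i$.

**Lemma 1.** *Let $q\ge\ln(3d)$ and $0<\theta\le1/2$.*

(a) *Under Assumption 1, let $A_i$ be symmetric $d\times d$ processes, predictable in the joint filtration, with $\|A_i\|_2\le1$. Then*
$$\Big\|\sum_i\int A_i\,dM_i\Big\|_{(q)}\le\theta\min\Big\{\Big\|\sum_i\int A_i^2\,d\Lambda_i\Big\|_{(q)},\ \Big\|\sum_i\int A_i^2\,dN_i\Big\|_{(q)}\Big\}+\frac{2q}\theta .$$

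(b) *Let $P_i$ be random symmetric $d\times d$ matrices with $\|P_i\|_2\le1$. Let $\xi_i$ be iid Bernoulli$(u)$ variables independent of them. Then*
$$\Big\|\sum_i(\xi_i-u)P_i\Big\|_{(q)}\le\theta u\Big\|\sum_iP_i^2\Big\|_{(q)}+\frac{2q}\theta .$$

**Proof.** We use the following fact. If $\Upsilon\ge0$ and $\Pr(\Upsilon>x)\le2de^{-x}$ for all $x>0$, then
$$\|\Upsilon\|_{(q)}\le\ln(2d)+q\le2q.\tag{14}$$

(a) For bounded predictable symmetric processes $\Theta_i$, put
$$\Xi_t=\sum_i\int_0^t\Theta_i\,dN_i-\sum_i\int_0^t(e^{\Theta_i}-I)\,d\Lambda_i .$$
The Golden–Thompson inequality gives $\operatorname{tr}e^{\Xi+\Theta}\le\operatorname{tr}(e^\Xi e^\Theta)$. Since the compensators are continuous and no two events coincide,
$$\operatorname{tr}e^{\Xi_t}\le d+\sum_i\int_0^t\operatorname{tr}\{e^{\Xi_-}(e^{\Theta_i}-I)\}\,dM_i .$$
The right side is a nonnegative local martingale. Hence $\mathrm E\operatorname{tr}e^{\Xi_\tau}\le d$, and $\Pr\{\lambda_{\max}(\Xi_\tau)>x\}\le de^{-x}$.

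Take $\Theta_i=\pm\theta A_i$ and use $e^y-1\le y+y^2$ for $|y|\le1$. This gives
$$\Xi_\tau\succeq\pm\theta\sum_i\int A_i\,dM_i-\theta^2\sum_i\int A_i^2\,d\Lambda_i .$$
Now take $\Theta_i=\ln(I\pm\theta A_i)$ and use $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. This gives the same inequality with $dN_i$ in the last term. In each case, apply (14) to the positive part of the larger of the two maximal eigenvalues.

(b) Condition on the $P_i$. For independent symmetric random matrices $\Theta_i$, Lemma 3.4 of [19] states that
$$\mathrm E\operatorname{tr}\exp\sum_i\Theta_i\le\operatorname{tr}\exp\sum_i\ln\mathrm Ee^{\Theta_i}.$$
For $\Theta_i=\pm\theta(\xi_i-u)P_i$, we have $\ln\mathrm Ee^{\Theta_i}\preceq u\theta^2P_i^2$. Therefore
$$\Pr\Big\{\theta\Big\|\sum_i(\xi_i-u)P_i\Big\|_2>u\theta^2\Big\|\sum_iP_i^2\Big\|_2+x\Big\}\le2de^{-x},$$
and (14) completes the proof. □

## Appendix B. Gaussian approximation of the score

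We use Nazarov's inequality [9, Lemma A.1]. If $W'$ is a centered Gaussian vector in $\mathbb R^k$ with all variances at least $c$, then for all $y\in\mathbb R^k$ and $t>0$,
$$\Pr(W'\le y+t)-\Pr(W'\le y)\le Ct\sqrt{\ln(2k)},\tag{15}$$
where $C$ depends only on $c$.

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold with fixed $K$, and that $q=\ln(np)$ satisfies $q^{20}=o(n)$. Let $A$ be a deterministic matrix with $k\le2p$ rows $a^\top$, each satisfying $\|a\|_1\le C$ and $a^\top\Sigma_na\ge c$. Put $W=\sqrt nA\dot\ell(\beta^0)$ and let $W'\sim\mathcal N(0,A\Sigma_nA^\top)$. Then*
$$\sup_y|\Pr(W\le y)-\Pr(W'\le y)|\to0 .$$

**Proof.** Let $m=\lceil\sqrt n\rceil$, and take $n$ so large that $3\le q\le n/m$. The function $\mathrm E\bar N(t)$ is continuous. We can therefore divide $[0,\tau]$ into $m$ deterministic intervals, each containing at most $n/m$ expected events.

Let $D_l$ be the increment over interval $l$ of the martingale
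$$-n^{-1/2}\sum_i\int_0^tA(Z_i-\bar Z)\,dM_i,$$
and let $\Omega_l$ be the increment of its predictable variation. Then $W=\sum_lD_l$. Also $n\Omega_l=F^X$, where $X_i$ is $AZ_i$ multiplied by the indicator of interval $l$.

Apply Theorem 1 to each pair of coordinates of $X$, with $L\le C$ and $v\le Cn/m$. Then apply Lemma 1(a) to each coordinate of $D_l$, with $\theta=\frac12\sqrt{qm/n}$. Since $k^{2/q}\le e^2$, taking maxima over coordinates costs only a constant factor, and
$$\mathrm E\|\Omega_l-\mathrm E\Omega_l\|_{\max}\le C\sqrt{q/(nm)},\qquad\mathrm E\|D_l\|_\infty^3\le C(q/m)^{3/2}.\tag{16}$$
Let $D_l'\sim\mathcal N(0,\mathrm E\Omega_l)$ be independent of each other and of the data. Their sum has the law of $W'$, and they also satisfy the second bound in (16).

We smooth the indicator as in [8]. Fix a smooth nonincreasing function $\chi$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. For $0<t\le1$, put
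$$f(x)=\chi\Big(q^{-1}\ln\sum_je^{q(x_j-y_j)/t}\Big).$$
Then $1\{x\le y\}\le f(x)\le1\{x\le y+2t\}$. Direct differentiation shows that the absolute second partial derivatives of $f$ sum to at most $Cq/t^2$, and the third to at most $Cq^2/t^3$.

Replace the $D_l$ by the $D_l'$ one at a time, starting with the last. At step $l$, expand $f$ around $\sum_{j<l}D_j+\sum_{j>l}D_j'$. The linear terms have mean zero. In the quadratic terms, $D_l^{\otimes2}$ may be replaced by $\Omega_l$, because the two have the same conditional mean given the past. By (16),
$$|\mathrm Ef(W)-\mathrm Ef(W')|\le Cm\Big\{\frac q{t^2}\sqrt{\frac q{nm}}+\frac{q^2}{t^3}\Big(\frac qm\Big)^{3/2}\Big\}\le\frac{Cq^{7/2}}{t^3n^{1/4}} .$$
Apply this bound at $y$ and at $y-2t$, with $t=\varepsilon/\sqrt q$, and use (15). The supremum in the lemma is then at most
$$C\big(\varepsilon+\varepsilon^{-3}q^5n^{-1/4}\big).$$
Let $n\to\infty$ and then $\varepsilon\to0$. □
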